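\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rinf}{\overline{\R}}
\newcommand{\Haus}{\mathcal H}
\newcommand{\ball}{\overline{\mathrm B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the exact size of the singular sets of\\ Bregman proximal mappings}
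\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The left Bregman proximal mapping is a Euclidean proximal mapping composed with the gradient of the distance-generating function (dgf).
We determine how much this composition can enlarge the set where proximal points are not unique.
Let $1\le k\le n-1$, and let the dgf be locally uniformly convex of power $q\ge2$ on the interior of its domain in $\R^n$.
For every proper function, the points with $k+1$ affinely independent proximal points form a set of Hausdorff dimension at most
\[
\min\{n-2k/q,\ (n-k)q/2\}.
\]
We construct dgfs in this class that are Legendre and 1-coercive, have Lipschitz gradient, and attain the bound with the indicator of $k+1$ points.
The Euclidean value $n-k$ is thus exceeded for every $q>2$.
For $k\le n/2$, which includes the set of multivaluedness, we also find the optimal Hausdorff gauge for a general modulus of convexity.
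Smoothness cannot replace such a modulus.
For suitable $C^\infty$ Legendre dgfs, the bisector of two points has dimension $n$, or the projection onto a line is nondifferentiable on a set of positive measure.

\medskip\noindent
\textbf{AMS subject classifications.} 49J52, 49J53, 26B25, 28A78, 41A65.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\phi:\R^n\to\Rinf:=\R\cup\{\pm\infty\}$ be a \emph{distance-generating function} (dgf).
That is, $\phi$ is proper, lsc and convex, and it is differentiable on the nonempty interior $Y$ of its domain $X$.
It induces the \emph{Bregman distance}
\[
D(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y},\qquad (x,y)\in X\times Y.
\]
The \emph{left Bregman proximal mapping} of a proper function $f:X\to\Rinf$ with parameter $\lambda>0$ is
\[
\prox^\phi_{\lambda f}(y):=\argmin_{x\in X}\bigl\{f(x)+\tfrac1\lambda D(x,y)\bigr\},\qquad y\in Y.
\]
This paper is concerned with its \emph{singular sets}
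\begin{equation}\label{eq:Mk}
M_k^\phi(\lambda f):=\bigl\{y\in Y:\ \prox^\phi_{\lambda f}(y)\text{ contains $k+1$ affinely independent points}\bigr\}.
\end{equation}
Thus $M_1^\phi(\lambda f)$ is the set of multivaluedness.
When $f$ is an indicator, it is the Bregman counterpart of the medial axis.

For the Euclidean dgf $j:=\frac12\norm{\cdot}^2$, the sets \eqref{eq:Mk} are contained in the singular sets of a convex function.
They therefore have $\sigma$-finite $(n-k)$-dimensional Hausdorff measure \cite{AK,AAC}.
See \cite{Z79} for their fine structure, and \cite{CDM} for sharp covering estimates when $k=1$.

\subsection*{How much does the Euclidean form preserve?}

Building on \cite{KS}, Themelis and Wang \cite{TW} develop the theory of $\prox^\phi_{\lambda f}$ for functions defined only on $X$, with no second-order assumption on $\phi$.
They obtain nonempty compact values and upper semicontinuity when $\phi$ is 1-coercive, $f$ is lsc and prox-bounded, and $\lambda$ is small \cite[\S3.2]{TW}.
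For every dgf they also establish the \emph{Euclidean form}
\begin{equation}\label{eq:Eucl}
\prox^\phi_{\lambda f}=\prox^{j}_{\lambda\tilde f+\phi-j}\circ\nabla\phi,
\end{equation}
where $\tilde f$ extends $f$ by $\infty$ \cite[\S3.3.2]{TW}.
They warn that this identity does not reduce the Bregman theory to the Euclidean one.
We ask how much of the Euclidean bound on the singular sets can be added to their results at this level of generality.

If $\phi$ is $C^2$ with positive definite Hessian, then $\nabla\phi$ is a diffeomorphism and nothing is lost.
This is the setting in which single-valuedness is related to differentiability of the envelope in \cite[\S\S5--6]{BWYY} and \cite{KS}.
Kabgani and Ahookhosh \cite{KA} recently treated $C^2$ dgfs with singular Hessians.
There, differentiability of the envelope determines the proximal point only modulo $\ker\nabla^2\phi(y)$.
They deduce single-valuedness almost everywhere when the Hessian is nonsingular almost everywhere \cite[Cor.~5]{KA}.

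Without second derivatives, one can use \eqref{eq:Eucl} directly.
If $D(x,y)\ge c\norm{x-y}^q$, then $(\nabla\phi)^{-1}$ is H\"older continuous with exponent $1/(q-1)$.
This bounds the dimension of \eqref{eq:Mk} by $(n-k)(q-1)$.
For $k=1$ that bound is vacuous as soon as $q\ge2+\frac1{n-1}$.

\subsection*{Contribution}

We show that the largest possible dimension of $M_k^\phi(\lambda f)$, over all proper $f$ and all dgfs that are locally uniformly convex of power $q\ge2$, is exactly
\begin{equation}\label{eq:s}
s(n,k,q):=\min\Bigl\{n-\frac{2k}q,\ \frac{(n-k)q}2\Bigr\},\qquad 1\le k\le n-1.
\end{equation}
For the set of multivaluedness this is $n-2/q$.
The second term is strictly smaller than the first precisely when $2<q<2k/(n-k)$.

More generally, suppose that $\norm{x-y}\le C\omega(\sqrt{D(x,y)})$ locally, for a concave modulus $\omega$.
Then $M_k^\phi(\lambda f)$ is $\sigma$-finite for the Hausdorff measure with gauge $r^n/\omega(r)^k$.
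For $k\le n/2$ and every $\omega$, this measure is positive in an example.

The upper bounds (Theorem~\ref{thm:upper}) need neither semicontinuity nor prox-boundedness of $f$, and neither coercivity nor essential smoothness of $\phi$.
The examples (Theorem~\ref{thm:lower}) use indicators of finite sets, and dgfs that are Legendre and 1-coercive with full domain.
Even all these assumptions from \cite{TW} together therefore do not restore the Euclidean bound.
Sharpness here refers to the class of dgfs with a given modulus; an individual dgf may behave better.

The main tool is a volume inequality for approximate subdifferentials (Lemma~\ref{lem:slice}).
Its proof combines superadditivity of the Monge--Amp\`ere measure with partial conjugation, a device that also underlies the description of singular sets in \cite{Z79}.
For the lower bounds we realize every bounded $\omega$-continuous graph as a singular set, while retaining the modulus of the dgf.
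The number \eqref{eq:s} is the classical maximal dimension of the graph of a $(2/q)$-H\"older map $\R^{n-k}\to\R^k$; compare \cite{BU,Ad}.
The bisector of two points is a projected shadow boundary of the epigraph of $\phi$, and regularity results and irregular examples for shadow boundaries appear in \cite{IN}.
The difficulty in the upper bound is that $f$ is arbitrary, so that the singular set in the dual variable $\nabla\phi(y)$ need be neither flat nor smooth.

\subsection*{Paper organization}

Section~\ref{sec:prelim} introduces moduli of convexity and lists the known facts that we use.
Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the matching examples.
Section~\ref{sec:smooth} deals with infinitely differentiable dgfs.

\subsection*{Notation}

Throughout, $n\ge2$, $1\le k\le n-1$ and $d:=n-k$.
We write points of $\R^n=\R^d\times\R^k$ as $(a,t)$, and set $\pi(a,t):=t$.
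The closed ball with center $x$ and radius $r>0$ is $\ball(x,r)$, and $\delta_S$ is the indicator of $S$.
The Lebesgue measure of a set $S$ in its ambient space is $|S|$, and $\dim_H S$ is its Hausdorff dimension.
The least number of sets of diameter at most $r$ needed to cover $S$ is $\mathcal N(S,r)$.
When two points $z,\tilde z$ are being compared, $\Delta z:=\tilde z-z$.
Constants denoted by $C$ may change from line to line, but never depend on the scale $r$.

\section{Preliminaries on moduli and measures}\label{sec:prelim}

\subsection{Moduli of convexity}

A \emph{modulus} is a concave increasing bijection $\omega:[0,\infty)\to[0,\infty)$.
Since $\omega(r)/r$ is nonincreasing, one has $\omega(Lr)\le L\omega(r)$ for $L\ge1$, and $r\le C\omega(r)$ on bounded intervals.

\begin{definition}[$\omega$-convexity]\label{def:omega}
A dgf $\phi$ is \emph{$\omega$-convex} if for each closed ball $B\subseteq Y$ there is $C>0$ such that
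\[
\norm{x-y}\le C\,\omega\bigl(\sqrt{D(x,y)}\bigr)\qquad\forall x,y\in B.
\]
For $\omega(r)=r^{2/q}$ with $q\ge2$, this reads $D(x,y)\ge c\norm{x-y}^q$ on $B$ for some $c>0$.
We then call $\phi$ \emph{locally uniformly convex of power $q$}.
\end{definition}

Multiplying $\omega$ by a positive constant does not change this class.
All the dgfs that we construct have the following additional properties:
\begin{equation}\label{eq:P}
\text{$\phi:\R^n\to\R$ is strictly convex and 1-coercive, and $\nabla\phi$ is Lipschitz.}\tag{P}
\end{equation}
Here 1-coercivity means that $\phi(x)/\norm x\to\infty$ as $\norm x\to\infty$, or equivalently that $\phi^*$ is finite.
Any function satisfying \eqref{eq:P} is Legendre.

\subsection{Hausdorff measures}

A \emph{gauge} is a continuous increasing function $g$, defined for small $r\ge0$, with $g(0)=0$.
The associated Hausdorff measure is
\[
\Haus^g(S):=\lim_{\varepsilon\downarrow0}\ \inf\Bigl\{\sum_i g(\diam U_i):\ S\subseteq\bigcup_iU_i,\ \diam U_i\le\varepsilon\Bigr\}.
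\]
It is finite if $\mathcal N(S,r)\le C/g(r)$ for all small $r$.
Each modulus $\omega$ gives rise to the gauge
\[
g_{\omega,k}(r):=\frac{r^n}{\omega(r)^k}=r^{d}\Bigl(\frac r{\omega(r)}\Bigr)^k.
\]

\begin{fact}[mass distribution principle {\cite[Ch.~4]{Fa}}]\label{fact:mass}
Let $\mu$ be a finite Borel measure such that $\mu(U)\le Cg(\diam U)$ for all closed sets $U$ of small diameter.
Then $\Haus^g(S)\ge\mu(S)/C$ for every Borel set $S$.
\end{fact}

\subsection{Convex analysis}

For a convex $u:\R^n\to\R$ and $\eta\ge0$, the Fenchel gap and the $\eta$-subdifferential are
\[
e_u(\xi,y):=u(\xi)+u^*(y)-\ip\xi y\ge0,
\qquad
\partial_\eta u(\xi):=\{y:\ e_u(\xi,y)\le\eta\}.
\]
Thus $\partial_0u=\partial u$, and $\partial_\eta u$ has closed graph.
We set $\partial_\eta u(A):=\bigcup_{\xi\in A}\partial_\eta u(\xi)$.
The function $u$ is $R$-Lipschitz iff $\dom u^*\subseteq\ball(0,R)$.

\begin{fact}[{\cite[Thm.~XI.3.1.1]{HL}}]\label{fact:sum}
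For finite convex functions $u_1,u_2$ and $\eta\ge0$,
\[
\partial_\eta(u_1+u_2)(\xi)=\bigcup_{\eta_1,\eta_2\ge0,\ \eta_1+\eta_2\le\eta}\bigl(\partial_{\eta_1}u_1(\xi)+\partial_{\eta_2}u_2(\xi)\bigr).
\]
\end{fact}

\begin{fact}[superadditivity of the Monge--Amp\`ere measure {\cite[Lem.~2.9]{Fi}}]\label{fact:MA}
For convex $F_1,F_2:\R^d\to\R$ and compact $A\subseteq\R^d$,
\[
|\partial(F_1+F_2)(A)|\ge|\partial F_1(A)|+|\partial F_2(A)|.
\]
\end{fact}

\section{Upper bounds on the singular sets}\label{sec:upper}

\subsection{Localization}

We first replace $f$ by countably many Lipschitz convex functions of the dual variable.
Neither the boundary of $X$ nor the regularity of $f$ plays any role after this step.

\begin{lemma}\label{lem:loc}
Let $\phi$ be a dgf, $f:X\to\Rinf$ be proper, and $\lambda>0$.
Then $M_k^\phi(\lambda f)$ is covered by countably many compact sets, each of which, after a permutation of the coordinates, has the form
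\begin{equation}\label{eq:E}
E=\bigl\{y\in B:\ Q\subseteq\pi\,\partial v(\nabla\phi(y))\bigr\}.
\end{equation}
Here $B\subseteq Y$ and $Q\subseteq\R^k$ are closed balls, and $v:\R^n\to\R$ is convex and Lipschitz.
\end{lemma}

\begin{proof}
Assume that $M_k^\phi(\lambda f)\ne\emptyset$, and let $h:=\lambda f+\phi$ on $X$.
The elements of $\prox^\phi_{\lambda f}(y)$ are the minimizers of the proper function $h-\ip{\nabla\phi(y)}\cdot$.
In particular, $h$ has an affine minorant.
For every sufficiently large integer $R$, the function
\[
v_R(\xi):=\sup\{\ip\xi x-h(x):\ x\in X,\ \norm x\le R\}
\]
is therefore finite, convex and $R$-Lipschitz.
Any $x\in\prox^\phi_{\lambda f}(y)$ with $\norm x\le R$ attains this supremum at $\xi=\nabla\phi(y)$, and so belongs to $\partial v_R(\nabla\phi(y))$.

Hence, if $y\in M_k^\phi(\lambda f)$, then $\partial v_R(\nabla\phi(y))$ contains a $k$-dimensional simplex for some $R$.
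The projection of this simplex onto a suitable set of $k$ coordinates has nonempty interior.
It thus suffices to let $B$ and $Q$ range over balls with rational center and radius.
Each set \eqref{eq:E} is compact, because $\nabla\phi$ is continuous on $B$ and $\partial v$ has closed graph and bounded range.
\end{proof}

\subsection{A volume inequality for approximate subdifferentials}

Suppose that one convex function has $k$-dimensional kinks along a set $A$.
The next result bounds the $n$-dimensional volume swept out over $A$ by the approximate subgradients of another convex function.
The bound is a $k$-dimensional volume taken at a single point.

\begin{lemma}[slicing inequality]\label{lem:slice}
Let $u,v:\R^n\to\R$ be convex and $R$-Lipschitz.
Let $A\subseteq\R^n$ be nonempty and compact, and let $Q\subseteq\R^k$ be a closed ball such that $Q\subseteq\pi\,\partial v(\xi)$ for all $\xi\in A$.
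Then, for every $\eta\ge0$,
\[
|\partial_\eta u(A)|\le\frac{(4R)^n}{|Q|}\ \sup_{\xi\in A}\,\bigl|\pi\,\partial_{2\eta}u(\xi)\bigr|.
\]
\end{lemma}

\begin{proof}
Denote the supremum by $\beta$.
Consider the compact sets $S:=\partial_\eta u(A)$ and
\[
\Gamma:=\{(y+x,\pi y):\ \xi\in A,\ y\in\partial_\eta u(\xi),\ x\in\partial v(\xi)\}\subseteq[-2R,2R]^n\times\R^k.
\]
We show that $|Q|\,|S|\le|\Gamma|\le(4R)^n\beta$.

\begin{itemize}[leftmargin=*]
\item \emph{Upper estimate.}
Suppose that $z=y+x=\tilde y+\tilde x$, where $(\xi,y,x)$ and $(\tilde\xi,\tilde y,\tilde x)$ are triples as in the definition of $\Gamma$.
Then
\begin{multline*}
e_u(\xi,\tilde y)+e_v(\xi,\tilde x)+e_u(\tilde\xi,y)+e_v(\tilde\xi,x)\\
=e_u(\xi,y)+e_v(\xi,x)+e_u(\tilde\xi,\tilde y)+e_v(\tilde\xi,\tilde x)\le2\eta.
\end{multline*}
Indeed, both sides contain the same function values, and on both sides the inner products add up to $\ip{\xi+\tilde\xi}z$.
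All the gaps are nonnegative, so $\tilde y\in\partial_{2\eta}u(\xi)$.
Keeping the first triple fixed, we see that the section of $\Gamma$ over $z$ lies in $\pi\,\partial_{2\eta}u(\xi)$.
Fubini's theorem gives $|\Gamma|\le(4R)^n\beta$.

\item \emph{Lower estimate.}
Fix $t\in\R^k$ and $p\in Q$, and let $S_t:=\{a\in\R^d:(a,t)\in S\}$.
We claim that
\begin{equation}\label{eq:claim}
\bigl|\{c\in\R^d:\ ((c,t+p),t)\in\Gamma\}\bigr|\ge|S_t|.
\end{equation}
Integrating \eqref{eq:claim} over $p\in Q$ and then over $t\in\R^k$ yields $|\Gamma|\ge|Q|\,|S|$.

To prove the claim, assume that $S_t\ne\emptyset$.
For $\xi=(\xi',\xi'')\in A$ let
\[
\ell_\xi(a):=\ip\xi{(a,t)}-u(\xi)+\eta.
\]
This is an affine function with slope $\xi'$, and
\begin{equation}\label{eq:ell}
(a,t)\in\partial_\eta u(\xi)\quad\Leftrightarrow\quad u^*(a,t)\le\ell_\xi(a).
\end{equation}
Define on $\R^d$
\[
U(a):=\max\Bigl\{u^*(a,t),\ \max_{\xi\in A}\ell_\xi(a)\Bigr\}
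\quad\text{and}\quad
V(b):=v^*(b,p).
\]
Both functions are proper, lsc and convex with bounded domain, so $U^*$ and $V^*$ are finite.
The contact set
\[
Z:=\{(\xi,a)\in A\times\R^d:\ U(a)=\ell_\xi(a)\}
\]
is compact, since $U\ge\ell_\xi$ is lsc and has bounded domain.
Let $A'$ be its image under $(\xi,a)\mapsto\xi'$.

If $a\in S_t$, then $U(a)=\max_{\xi\in A}\ell_\xi(a)$ by \eqref{eq:ell}.
Hence $(\xi,a)\in Z$ for some $\xi$, and then $\xi'\in\partial U(a)$.
This shows that $S_t\subseteq\partial U^*(A')$.
By Fact~\ref{fact:MA},
\begin{equation}\label{eq:St}
|S_t|\le|\partial(U^*+V^*)(A')|.
\end{equation}

Now let $c\in\partial(U^*+V^*)(A')$.
There is $(\xi,a_0)\in Z$ such that $c=a+b$ with $a\in\partial U^*(\xi')$ and $b\in\partial V^*(\xi')$.
The point $a$ minimizes $U-\ell_\xi$, which is nonnegative and vanishes at $a_0$.
Hence $u^*(a,t)\le U(a)=\ell_\xi(a)$, that is, $(a,t)\in\partial_\eta u(\xi)$.
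Likewise, $b$ minimizes $e_v(\xi,(\cdot,p))$, whose minimum is zero because $p\in\pi\,\partial v(\xi)$.
Hence $(b,p)\in\partial v(\xi)$.
It follows that $((c,t+p),t)\in\Gamma$, and so \eqref{eq:St} implies \eqref{eq:claim}.
\qedhere
\end{itemize}
\end{proof}

\subsection{Covering estimates}

\begin{theorem}[size of the singular sets]\label{thm:upper}
Let $\phi$ be an $\omega$-convex dgf, $f:X\to\Rinf$ be proper, and $\lambda>0$.
Then $M_k^\phi(\lambda f)$ is covered by countably many compact sets $E$, each satisfying
\begin{equation}\label{eq:cover}
\mathcal N(E,r)\le C_E\min\Bigl\{\frac{\omega(r)^k}{r^n},\ \frac1{\omega^{-1}(r)^{n-k}}\Bigr\}\qquad\forall r\in(0,1].
\end{equation}
In particular, the following hold:
\begin{enumerate}
\item $M_k^\phi(\lambda f)$ has $\sigma$-finite $\Haus^{g_{\omega,k}}$-measure.
\item If $\phi$ is locally uniformly convex of power $q\ge2$, then $\dim_HM_k^\phi(\lambda f)\le s(n,k,q)$.
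\end{enumerate}
\end{theorem}

\begin{proof}
Both numbered assertions follow from \eqref{eq:cover}.
Let $E\neq\emptyset$ be as in \eqref{eq:E}.
We will use that, for fixed $L$, a subset of $\R^n$ of diameter $Lr$ can be covered by a bounded number of sets of diameter $r$.

\begin{itemize}[leftmargin=*]
\item \emph{First bound.}
Let $A:=\nabla\phi(E)$ and $L:=1+\max_B\norm{\nabla\phi}$.
Define the Lipschitz convex functions
\[
u_1:=(\phi+\delta_B)^*,\qquad u_2:=(j+\delta_{\ball(0,L)})^*,\qquad u:=u_1+u_2.
\]
For $y\in B$, $\xi=\nabla\phi(y)$ and $\eta\ge0$, one has $u_1(\xi)=\ip\xi y-\phi(y)$ and $u_2(\xi)=j(\xi)$.
Consequently,
\begin{equation}\label{eq:balls}
\begin{aligned}
\partial_\eta u_1(\xi)&=\{x\in B:\ D(x,y)\le\eta\},\\
\partial_\eta u_2(\xi)&=\{w\in\ball(0,L):\ \norm{w-\xi}^2\le2\eta\}.
\end{aligned}
\end{equation}
Take $\eta=r^2/2$ with $r\in(0,1]$.
Fact~\ref{fact:sum}, $\omega$-convexity and the inequality $r\le C\omega(r)$ give
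\[
\ball(y+\xi,r)\subseteq\partial_\eta u(\xi)\subseteq\partial_{2\eta}u(\xi)\subseteq\ball\bigl(y+\xi,C\omega(r)\bigr).
\]
Lemma~\ref{lem:slice} then yields
\[
\Bigl|\bigcup_{y\in E}\ball\bigl(y+\nabla\phi(y),r\bigr)\Bigr|\le C\omega(r)^k.
\]
By monotonicity of $\nabla\phi$, the map $\mathrm{id}+\nabla\phi$ does not decrease distances.
Points of $E$ at mutual distance greater than $2r$ thus contribute disjoint balls to this union, so there are at most $C\omega(r)^k/r^n$ of them.
The balls of radius $2r$ around a maximal such family cover $E$.
This proves the first bound.

\item \emph{Second bound.}
We use a variant of the Minty parametrization.
Since $Q$ has nonempty interior and $E$ is compact, $E$ is the union of finitely many sets
\[
E_\sigma:=\{y\in E:\ \sigma-\pi(y+\nabla\phi(y))\in Q\},\qquad\sigma\in\R^k.
\]
For each $y\in E_\sigma$, with $\xi=\nabla\phi(y)$, choose $x\in\partial v(\xi)$ such that $z(y):=y+\xi+x$ satisfies $\pi z(y)=\sigma$.
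Then $z(E_\sigma)$ is a bounded subset of a $d$-dimensional affine space.

For $y,\tilde y\in E_\sigma$, monotonicity of $\partial v$ gives $\ip{\Delta x}{\Delta\xi}\ge0$.
Hence
\[
D(\tilde y,y)\le\ip{\Delta y}{\Delta\xi}\le\ip{\Delta z}{\Delta\xi}-\norm{\Delta\xi}^2\le\tfrac14\norm{\Delta z}^2,
\]
and therefore $\norm{\Delta y}\le C\omega(\norm{\Delta z})$.
Cover $z(E_\sigma)$ by at most $C\omega^{-1}(r)^{-d}$ sets of diameter $\omega^{-1}(r)$.
Their preimages cover $E_\sigma$ and have diameter at most $Cr$.
This proves the second bound.
\qedhere
\end{itemize}
\end{proof}

\begin{remark}[no prescribed modulus]\label{rem:null}
If $\phi$ is merely strictly convex on $Y$, then \eqref{eq:balls} gives $\partial u_1(\nabla\phi(y))=\{y\}$ for $y\in B$.
Lemma~\ref{lem:slice} with $u=u_1$ and $\eta=0$ then shows that $M_1^\phi(\lambda f)$ is Lebesgue null.
Example~\ref{ex:bisector} will show that no finer Hausdorff measure can be used in this generality.
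\end{remark}

\section{Matching lower bounds}\label{sec:lower}

\subsection{Graphs as singular sets}

For suitable finite sets, the singular set is the zero set of a partial gradient of $\phi$.
The parameter $\lambda$ is irrelevant for indicators, and we omit it.

\begin{lemma}\label{lem:points}
If $\phi$ satisfies \eqref{eq:P}, then there is a set $S$ of $k+1$ points such that
\[
M_k^\phi(\delta_S)=\{y\in\R^n:\ \pi\nabla\phi(y)=0\}.
\]
\end{lemma}

\begin{proof}
The set $\{t\in\R^k:\phi(0,t)\le\phi(0,0)+1\}$ is compact and convex with nonempty interior.
Its boundary therefore contains affinely independent points $t_0,\dots,t_k$.
Let $S$ consist of the points $x_i:=(0,t_i)$.
Since $\phi$ is constant on $S$,
\[
D(x_i,y)-D(x_0,y)=-\ip{\pi\nabla\phi(y)}{t_i-t_0}.
\]
All $k+1$ points are proximal at $y$ iff all these differences vanish, that is, iff $\pi\nabla\phi(y)=0$.
\end{proof}

We call a map $m$ \emph{$\omega$-continuous} if $\norm{m(a)-m(b)}\le L\omega(\norm{a-b})$ for some $L>0$ and all $a,b$.
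The next construction converts this modulus of continuity into a modulus of convexity without loss.

\begin{lemma}[realization of graphs]\label{lem:real}
Let $m:\R^d\to\R^k$ be bounded and $\omega$-continuous.
Then there is an $\omega$-convex dgf $\phi$ satisfying \eqref{eq:P} such that $\{y:\pi\nabla\phi(y)=0\}=\gph m$.
\end{lemma}

\begin{proof}
Let $m_0(a):=m(5a)$.
After multiplying $\omega$ by $5L$, we may assume that
\begin{equation}\label{eq:m0}
\norm{m_0(a)-m_0(b)}\le\omega(\norm{a-b})\qquad\forall a,b\in\R^d.
\end{equation}

\begin{itemize}[leftmargin=*]
\item \emph{A radial profile.}
Since $\omega^{-1}$ is convex and vanishes at $0$, the function $\kappa(r):=(\omega^{-1}(r)/r)^2$ is positive and nondecreasing on $(0,\infty)$.
Thus $G(\sigma):=\int_0^\sigma\kappa(\sqrt\tau)\,d\tau$ is convex and increasing with $G(0)=0$, and hence superadditive.
The convex function $\Psi(t):=G(\norm t^2)$ on $\R^k$ satisfies
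\begin{equation}\label{eq:Psi}
\omega^{-1}(\norm t/2)^2\le\Psi(t)\le\omega^{-1}(\norm t)^2,
\end{equation}
where the lower bound comes from integrating over $[\norm t^2/4,\norm t^2]$ only.
It grows at least quadratically at infinity.
As in Clarkson's inequality, convexity of $G$, the parallelogram law and superadditivity give
\begin{equation}\label{eq:Clarkson}
\tfrac12\bigl(\Psi(t)+\Psi(\tilde t)\bigr)
\ge G\bigl(\norm{\tfrac{t+\tilde t}2}^2+\norm{\tfrac{\Delta t}2}^2\bigr)
\ge\Psi\bigl(\tfrac{t+\tilde t}2\bigr)+\Psi\bigl(\tfrac{\Delta t}2\bigr).
\end{equation}

\item \emph{A convex function with prescribed partial minimizers.}
Define
\begin{align}
\psi(a,t)&:=\norm a^2+\sup_{b\in\R^d}\bigl\{\Psi(t-m_0(b))+2\ip ab-\norm b^2\bigr\}\label{eq:psi}\\
&\phantom{:}=2\norm a^2+\sup_{b\in\R^d}\bigl\{\Psi(t-m_0(b))-\norm{a-b}^2\bigr\}.\notag
\end{align}
The first expression shows that $\psi$ is convex.
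The second shows that it is finite, because $m_0$ is bounded.
Taking $b=a$, and using \eqref{eq:m0} and \eqref{eq:Psi}, we obtain
\begin{equation}\label{eq:valley}
\psi(a,t)\ge2\norm a^2+\Psi(t-m_0(a))
\quad\text{and}\quad
\psi(a,m_0(a))=2\norm a^2.
\end{equation}
Thus $\psi$ is 1-coercive, and $m_0(a)$ is the unique minimizer of $\psi(a,\cdot)$.
Moreover,
\begin{equation}\label{eq:zero}
(\xi',0)\in\partial\psi(a,t)\quad\Leftrightarrow\quad t=m_0(a)\ \text{ and }\ \xi'=4a.
\end{equation}
Indeed, the inclusion says that $(a,t)$ minimizes $(b,\tau)\mapsto\psi(b,\tau)-\ip{\xi'}b$.
By \eqref{eq:valley}, the only minimizer is $(\xi'/4,m_0(\xi'/4))$.

Let $w=(a,t)$ and $\tilde w=(\tilde a,\tilde t)$.
Applying \eqref{eq:Clarkson} to each term of the supremum in \eqref{eq:psi} gives
\[
\psi\bigl(\tfrac{w+\tilde w}2\bigr)\le\tfrac12\bigl(\psi(w)+\psi(\tilde w)\bigr)-\tfrac14\norm{\Delta a}^2-\Psi\bigl(\tfrac{\Delta t}2\bigr).
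\]
If $\xi\in\partial\psi(w)$ and $\tilde\xi\in\partial\psi(\tilde w)$, the two subgradient inequalities bound the left-hand side from below by $\frac12(\psi(w)+\psi(\tilde w))-\frac14\ip{\Delta\xi}{\Delta w}$.
Together with \eqref{eq:Psi}, this yields
\begin{equation}\label{eq:mono}
\ip{\Delta\xi}{\Delta w}\ge\norm{\Delta a}^2+\omega^{-1}(\norm{\Delta t}/4)^2.
\end{equation}

\item \emph{Smoothing.}
Let $\phi(y):=\min_w\{\psi(w)+\frac12\norm{y-w}^2\}$ be the Euclidean Moreau envelope of $\psi$.
It is finite and convex with 1-Lipschitz gradient, and it is 1-coercive because $\phi^*=\psi^*+j$ is finite.
One has $\xi=\nabla\phi(y)$ iff $y=w+\xi$ for some $w$ with $\xi\in\partial\psi(w)$.
Hence, by \eqref{eq:zero},
\[
\{y:\pi\nabla\phi(y)=0\}=\{(5a,m_0(a)):\ a\in\R^d\}=\gph m.
\]

For two points $y=w+\xi$ and $\tilde y=\tilde w+\tilde\xi$ decomposed in this way, put
$\rho:=\ip{\Delta\xi}{\Delta y}=\ip{\Delta\xi}{\Delta w}+\norm{\Delta\xi}^2$.
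By \eqref{eq:mono},
\[
\norm{\Delta y}\le\norm{\Delta a}+\norm{\Delta\xi}+\norm{\Delta t}\le2\sqrt\rho+4\omega(\sqrt\rho).
\]
Given $x$ and $y$, apply this with $\tilde y=\frac12(x+y)$.
Convexity of $D(\cdot,y)$ gives
\[
D(x,y)\ge D(\tilde y,y)+\ip{\Delta\xi}{x-\tilde y}\ge\rho,
\]
and therefore
\[
\norm{x-y}\le4\sqrt{D(x,y)}+8\,\omega\bigl(\sqrt{D(x,y)}\bigr)\qquad\forall x,y\in\R^n.
\]
So $\phi$ is strictly convex.
It is $\omega$-convex because $D$ is bounded on bounded sets.
\qedhere
\end{itemize}
\end{proof}

\subsection{Graphs of maximal size}

It remains to supply large graphs.
The two constructions below are of a classical type: the first varies the coordinate functions of Peano's curve, and the second rearranges binary digits; compare \cite{BU} and \cite[Ch.~11]{Fa}.
We include proofs because the exact modulus matters here.

\begin{lemma}\label{lem:graphs}
The following hold:
\begin{enumerate}
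\item If $k\le d$, then for every modulus $\omega$ there is a bounded $\omega$-continuous $m:\R^d\to\R^k$ with $\Haus^{g_{\omega,k}}(\gph m)>0$.
\item For all $d,k\ge1$ and $H\in(0,1]$, there is a bounded $H$-H\"older map $m:\R^d\to\R^k$ with $\dim_H\gph m\ge\min\{n-kH,\ d/H\}$.
\end{enumerate}
\end{lemma}

\begin{proof}~
\begin{itemize}[leftmargin=*]
\item ``(i)''
Normalize $\omega(1)=1$.
For $N\ge0$, let $h_N$ be the integer power of $3$ such that
\[
\omega(3^{-N})\le h_N<3\omega(3^{-N}).
\]
Then $h_0=1$ and $h_N\to0$.
Since $\omega(r)/3\le\omega(r/3)\le\omega(r)$, also $h_{N+1}\in\{h_N,h_N/3\}$.

We define continuous functions $\zeta_N$ on $[0,1]$ that map each triadic interval of length $3^{-N}$ affinely onto an interval of length $h_N$.
Let $\zeta_0$ be the identity.
If $h_{N+1}=h_N/3$, set $\zeta_{N+1}:=\zeta_N$.
Otherwise, replace the affine piece on each triadic interval of length $3^{-N}$ by three affine pieces of equal width, which traverse the same range forward, backward and forward again.

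Let $I$ be a triadic interval of length $3^{-N}$.
No later step changes the image of $I$, or the image of Lebesgue measure on $I$.
Hence the functions $\zeta_N$ converge uniformly to a continuous $\zeta$, which maps $I$ into $\zeta_N(I)$ and sends the uniform distribution on $I$ to the uniform distribution on $\zeta_N(I)$.

Now let $I\subseteq[0,1]$ be any interval of length at most $r\in(0,1]$, and choose $N$ with $3^{-N-1}<r\le3^{-N}$.
Two adjacent triadic intervals of length $3^{-N}$, or just one, cover $I$.
Therefore, for each interval $J$ of length at most $r$,
\[
\diam\zeta(I)\le2h_N\le18\,\omega(r)
\quad\text{and}\quad
|I\cap\zeta^{-1}(J)|\le2\cdot3^{-N}\frac r{h_N}\le\frac{6r^2}{\omega(r)}.
\]
Extend $\zeta$ continuously to $\R$ by constants, and let $m(a):=(\zeta(a_1),\dots,\zeta(a_k))$.
This is where $k\le d$ is used.
The map $m$ is bounded and $\omega$-continuous.
Let $\mu$ be the image of Lebesgue measure on $[0,1]^d$ under $a\mapsto(a,m(a))$.
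A closed set $U$ of diameter at most $r\le1$ has
\[
\mu(U)\le\Bigl(\frac{6r^2}{\omega(r)}\Bigr)^kr^{d-k}=6^kg_{\omega,k}(r),
\]
and Fact~\ref{fact:mass} applies.

\item ``(ii)''
For $H=1$ take $m=0$.
Otherwise fix $\gamma\in(H,1)$, and set
\[
\theta:=\frac d{k\gamma},\qquad s_\gamma:=\min\{n-k\gamma,\ d/\gamma\}.
\]
Let $a\in[0,1]^d$ have no dyadic rational coordinate.
List its binary digits level by level as $\alpha_1,\alpha_2,\dots$, so that $\alpha_{(N-1)d+i}$ is the $N$th digit of $a_i$.
Let $m_\gamma(a)\in[0,1]^k$ be the point whose digits, listed in the same way, are
\[
\tau_l:=\alpha_{\lceil\theta l\rceil},\qquad l\ge1.
\]
For almost every $a$, none of the coordinates of $m_\gamma(a)$ has an eventually constant sequence of digits.

Up to a null set, requiring $(a,m_\gamma(a))$ to lie in a given dyadic cube of side $2^{-N}$ prescribes $\alpha_1,\dots,\alpha_{dN}$ and $\tau_1,\dots,\tau_{kN}$.
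If $\theta\ge1$, the indices $\lceil\theta l\rceil$ are distinct, and they exceed $dN$ for $l>k\gamma N$.
At least $dN+k(1-\gamma)N$ digits of $a$ are then prescribed.
If $\theta<1$, the indices $\lceil\theta l\rceil$ with $l\le kN$ take every value from $1$ to $\lceil dN/\gamma\rceil$.
In both cases, the set of such $a$ has measure at most $2^{-s_\gamma N}$.

To obtain H\"older continuity, restrict $m_\gamma$ to the compact set
\[
K_\gamma:=\bigl\{a\in[0,1]^d:\ \dist(a_i,2^{-N}\mathbb Z)\ge c\,2^{-N\gamma/H}\ \ \forall i\le d,\ N\ge1\bigr\}.
\]
Its complement in $[0,1]^d$ has measure at most $2cd\sum_{N\ge1}2^{N(1-\gamma/H)}$, so $|K_\gamma|>0$ for small $c>0$.
Suppose that the digits of $a,b\in K_\gamma$ first differ at level $N$.
Then a point of $2^{-N}\mathbb Z$ separates $a_i$ from $b_i$ for some $i$, so that $\norm{a-b}\ge c\,2^{-N\gamma/H}$.
The digits $\tau_l$ of their images agree for $l\le k\gamma(N-1)$.
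Hence
\[
\norm{m_\gamma(a)-m_\gamma(b)}\le\sqrt k\,2^{-\lfloor\gamma(N-1)\rfloor}\le4\sqrt k\,2^{-\gamma N}\le4\sqrt k\,c^{-H}\norm{a-b}^H.
\]
A set of diameter at most $2^{-N}$ meets at most $3^n$ dyadic cubes of side $2^{-N}$.
Fact~\ref{fact:mass}, applied to the image of Lebesgue measure on $K_\gamma$, thus shows that the graph of $m_\gamma|_{K_\gamma}$ has dimension at least $s_\gamma$.

Finally, take a sequence $\gamma_i\downarrow H$, and translate the sets $K_{\gamma_i}$ so that their mutual distances are at least $1$.
On the $i$th set, let $m$ be a positive multiple of the translated map $m_{\gamma_i}$, small enough to have norm at most $\frac12$ and $H$-H\"older constant at most $1$.
Then $m$ is $H$-H\"older on the union.
Extend each component to $\R^d$ by McShane's formula and truncate it to $[-1,1]$.
The resulting graph contains an invertible affine image of each graph above, so its dimension is at least $\sup_is_{\gamma_i}=\min\{n-kH,d/H\}$.
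\qedhere
\end{itemize}
\end{proof}

\subsection{The exact gauge and the exact dimension}

\begin{theorem}[sharpness of Theorem~\ref{thm:upper}]\label{thm:lower}
Let $n\ge2$. The following hold:
\begin{enumerate}
\item For every modulus $\omega$ and $1\le k\le n/2$, there are an $\omega$-convex dgf $\phi$ satisfying \eqref{eq:P} and a set $S$ of $k+1$ points such that $M_k^\phi(\delta_S)$ has positive and $\sigma$-finite measure for the gauge $r^n/\omega(r)^k$.
\item For every $q\ge2$ and $1\le k\le n-1$, there are a dgf $\phi$, locally uniformly convex of power $q$ and satisfying \eqref{eq:P}, and a set $S$ of $k+1$ points such that
\[
\dim_HM_k^\phi(\delta_S)=\min\Bigl\{n-\frac{2k}q,\ \frac{(n-k)q}2\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m$ from the corresponding assertion of Lemma~\ref{lem:graphs}, with $H=2/q$ and $\omega(r)=r^H$ in the second case.
Lemmas~\ref{lem:real} and~\ref{lem:points} provide $\phi$ and $S$ with $M_k^\phi(\delta_S)=\gph m$.
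This gives the lower bounds, and Theorem~\ref{thm:upper} gives the upper ones.
\end{proof}

\begin{remark}[left versus right]
Nothing similar happens for the \emph{right} proximal mapping, which sends $x\in X$ to the minimizers over $Y$ of $f+\frac1\lambda D(x,\cdot)$, where now $f:Y\to\Rinf$ is proper.
If $y$ is such a minimizer, then $\nabla\phi(y)$ is a subgradient at $x$ of the convex function
\[
\sup_{y'\in Y}\bigl\{\ip{\nabla\phi(y')}\cdot-\phi^*(\nabla\phi(y'))-\lambda f(y')\bigr\};
\]
compare \cite[\S3.4]{TW}.
When $\phi$ is strictly convex on $Y$, its gradient is injective.
The right mapping is then multivalued only on a set of dimension at most $n-1$, whatever the modulus.
The loss in Theorem~\ref{thm:lower} is thus specific to left operators.
\end{remark}

\section{The role of smoothness}\label{sec:smooth}

The dgfs above have Lipschitz gradient, and one may hope that more smoothness would exclude large singular sets.
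Without a prescribed modulus of convexity, it does not.
In this section $k=1$ and $d=n-1$.

\begin{lemma}[smooth realization of parallel graphs]\label{lem:smooth}
Let $m:\R^d\to\R$ be bounded and uniformly continuous, and let $P\subseteq\R$ be compact and nowhere dense with $0\in P$.
Then there are $\phi\in C^\infty(\R^n)$ satisfying \eqref{eq:P} and $p:P\to\R$ with $p(0)=0$ such that
\[
\partial_t\phi(a,m(a)+\sigma)=p(\sigma)\qquad\forall a\in\R^d,\ \sigma\in P.
\]
\end{lemma}

\begin{proof}
Let $I_1,I_2,\dots$ enumerate the bounded open intervals with rational endpoints whose closures miss $P$.
Choose convex $\chi_i\in C^\infty(\R)$ such that $\chi_i''>0$ on $I_i$, $\chi_i=0$ to the left of $I_i$, and $\chi_i'=1$ to the right of $I_i$.
By mollification, choose $m_i\in C^\infty(\R^d)$ with bounded derivatives of all orders and
\begin{equation}\label{eq:mi}
\sup|m_i-m|<\min\{\dist(I_i,P),\ |I_i|/3\}.
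\end{equation}
The function $w_i(a,t):=\chi_i(t-m_i(a))$ has bounded derivatives of every positive order.
Choose $\varepsilon_i>0$ so small that $2^{-i}/\varepsilon_i$ bounds $|w_i(0,0)|$, $\sup\norm{\nabla^2m_i}$, and the sup norms of the derivatives of $w_i$ of orders $1,\dots,i+1$.
Then $\sum_i\varepsilon_iw_i$ is $C^\infty$, with bounded gradient and Hessian.

Let $\chi_0\in C^\infty(\R)$ be convex, vanish on an open interval containing $m(\R^d)+P$, and satisfy $\chi_0''=1$ outside a compact set.
With $c:=\sum_{i:\,I_i\subseteq(-\infty,0)}\varepsilon_i$, define
\[
\phi(a,t):=\norm a^2+\chi_0(t)-ct+\sum_{i\ge1}\varepsilon_iw_i(a,t).
\]
This function is $C^\infty$ and 1-coercive, and its gradient is Lipschitz.

Writing $\nu_i:=(-\nabla m_i,1)$, we have
\[
\nabla^2w_i=\chi_i''\,\nu_i\nu_i^\top-\chi_i'\operatorname{diag}(\nabla^2m_i,0).
\]
Since $0\le\chi_i'\le1$, it follows that $\nabla^2\phi\succeq\operatorname{diag}(\mathrm I_d,0)$.
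So $\phi$ is convex, and strictly convex along every line on which $a$ is not constant.
If $t-m(a)\notin P$, then $t-m(a)$ lies in the middle third of some $I_i$.
By \eqref{eq:mi} we have $t-m_i(a)\in I_i$, and so $\partial_t^2\phi(a,t)>0$.
For each $a$ these values of $t$ are dense, so $\phi(a,\cdot)$ is strictly convex as well.
Thus \eqref{eq:P} holds.

Finally, let $\sigma\in P$.
By \eqref{eq:mi}, the number $m(a)+\sigma-m_i(a)$ lies on the same side of $I_i$ as $\sigma$.
Therefore
\[
\partial_t\phi(a,m(a)+\sigma)=-c+\sum_{i:\,I_i\subseteq(-\infty,\sigma)}\varepsilon_i=:p(\sigma),
\]
which is independent of $a$ and vanishes at $\sigma=0$.
\end{proof}

\begin{example}[importance of a modulus of convexity]\label{ex:bisector}
Let $g$ be any gauge such that $r^n/g(r)\to0$ as $r\downarrow0$.
Then there are $\phi\in C^\infty(\R^n)$ satisfying \eqref{eq:P} and a two-point set $S$ with $\Haus^g(M_1^\phi(\delta_S))>0$.

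To see this, take a concave majorant to obtain a modulus $\omega$ with $\omega(r)\ge r^n/g(r)$ for small $r$.
Then $g\ge g_{\omega,1}$ near $0$, so the map $m$ of Lemma~\ref{lem:graphs}(i) has $\Haus^g(\gph m)>0$.
Apply Lemma~\ref{lem:smooth} with $P=\{0\}$.
Since $\partial_t\phi(a,\cdot)$ is strictly increasing, the zero set of $\partial_t\phi$ is exactly $\gph m$, and Lemma~\ref{lem:points} provides $S$.
The choice $g(r)=r^n\ln(1/r)$ gives a bisector of Hausdorff dimension $n$.
\end{example}

For $\phi$ as in \eqref{eq:P} and $f$ proper, lsc and convex, the proximal mapping is single-valued, and it is continuous by \cite[\S3.2]{TW}.
In the Euclidean case it is also differentiable almost everywhere, and so is the projection onto any closed set \cite{As}.
This property does not survive the composition in \eqref{eq:Eucl} either.

\begin{example}[a projection that is not differentiable almost everywhere]
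There is $\phi\in C^\infty(\R^n)$ satisfying \eqref{eq:P} such that the left Bregman projection onto the line $\{0\}\times\R$ is nondifferentiable at every point of a closed set of infinite Lebesgue measure.

Let $W:\R\to\R$ be continuous, periodic and nowhere differentiable.
Let $P\ni0$ be a Cantor set of positive measure, and apply Lemma~\ref{lem:smooth} with $m(a):=W(a_1)$.
The projection of $y$ is $(0,T(y))$, where $T(y)$ is the unique solution of $\partial_t\phi(0,T(y))=\partial_t\phi(y)$.
Hence
\begin{equation}\label{eq:T}
T(a,m(a)+\sigma)=m(0)+\sigma\qquad\forall a\in\R^d,\ \sigma\in P.
\end{equation}
The points $y=(a,m(a)+\sigma)$ with $\sigma\in P$ form a closed set, which has infinite measure by Fubini's theorem.

Suppose that $T$ is differentiable at such a point $y$.
Since $P$ has no isolated points, \eqref{eq:T} forces $\partial_tT(y)=1$.
With $b(\tau):=W(a_1+\tau)-W(a_1)$, the same identity gives
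\[
0=\tau\,\partial_{a_1}T(y)+b(\tau)+o(|\tau|+|b(\tau)|)\qquad\text{as }\tau\to0.
\]
It follows first that $b(\tau)=O(\tau)$, and then that $b(\tau)/\tau\to-\partial_{a_1}T(y)$.
This contradicts the choice of $W$.
\end{example}

\section{Conclusion}

The Euclidean form of the left Bregman proximal mapping holds for every dgf, but the Euclidean bound on its singular sets does not.
Among dgfs that are locally uniformly convex of power $q$, the largest dimension of the $k$th singular set is $\min\{n-2k/q,(n-k)q/2\}$.
Indicators of $k+1$ points already attain it, so admitting all proper functions on the natural domain does not worsen the bound.

For $k\le n/2$ we have also identified the optimal gauge for every modulus.
For $k>n/2$ we have proved sharpness only of the dimension, and only for moduli of power type.
We have not determined whether the critical Hausdorff measure can always be made positive in that range.

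\end{document}
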